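\documentclass{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{An Exponential Lower Bound and the Exact Tail for the First Passage Time Density of the Ornstein-Uhlenbeck Process with Bounded Forcing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\rho(t)$ be the first passage time density of the process $dX=(-\beta X+h(t))\,dt+\sigma\,dW$ from $x_0>\theta(0)$ to a threshold $\theta(t)$, where $h$ is bounded and measurable and $\theta$ is bounded and Lipschitz. We prove an explicit lower bound for $\rho(t)$, valid for all $t>0$, which decays according to the time integral of the decay rates of the problems with frozen coefficients. For $h=0$ and constant $\theta>0$ it replaces Thomas's bound $k\exp[-pe^{6\beta t}]$ by a bound whose ratio to $\rho(t)$ tends to one. In general we determine the tail of $\rho$, in terms of a limiting hazard rate, with relative error $O(e^{-\beta t})$. For periodic coefficients the decay rate lies between the frozen rate of the mean forcing and the mean of the frozen rates, and these are its limits under fast and slow forcing. As a consequence, the firing phase of a periodically forced noisy leaky integrate-and-fire neuron converges in law at an explicit geometric rate.
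\end{abstract}

\section{Introduction}

A noisy leaky integrate-and-fire (LIF) neuron fires when an Ornstein-Uhlenbeck (OU) process reaches a threshold. When the input and the threshold are constant, the first passage time (FPT) density has an eigenfunction expansion, whose leading term gives its behavior as $t\to\infty$ \cite{APP,Linetsky,RS}. This expansion is lost when either of them varies in time. Yet that is the situation in the study of synchronization, where one needs to keep the density away from zero.

Thomas \cite{Thomas} proved that for the unforced process and a constant threshold $x_0>\theta>0$ the density exceeds $k\exp[-pe^{6\beta t}]$ for $t>u$, with explicit $k$, $p$ and $u$. He left open the extension to periodic forcing and to oscillating thresholds. We prove an explicit bound that covers both cases, holds at all times, decays only exponentially, and is asymptotically exact in Thomas's setting. No periodicity, slowness or suprathreshold condition is needed.

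Throughout, $\beta,\sigma>0$, the function $h$ is bounded and measurable, $\theta$ is bounded and Lipschitz, and
\begin{equation}\label{eq:X}
dX=(-\beta X+h(t))\,dt+\sigma\,dW,\qquad X(0)=x_0>\theta(0).
\end{equation}
The time $\inf\{t:X(t)\le\theta(t)\}$ has a continuous density $\rho_X$ (Section \ref{sec:coord}). Define the dimensionless initial distance and forcing
\[
y=\frac{\sqrt\beta}{\sigma}\,(x_0-\theta(0)),\qquad
a(t)=\frac{\beta\theta(t)+\theta'(t)-h(t)}{\sigma\sqrt\beta},
\]
and fix real numbers $a_\pm$ with $a_-\le a\le a_+$ almost everywhere.

Let $H_\ell$ be the Hermite function, that is, the solution of $H''-2xH'+2\ell H=0$ with $H_\ell(x)\sim(2x)^\ell$ as $x\to\infty$. For $c\in\R$ let $\lambda(c)$ be the least positive zero of $\ell\mapsto H_\ell(c)$. Then $\beta\lambda(c)$ is the decay rate of the problem frozen at $a\equiv c$. For $x>0$ put
\[
\phi_c(x)=H_{\lambda(c)}(x+c),\qquad
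\nu_c(x)=\frac{\phi_c(x)e^{-(x+c)^2}}{\int_0^\infty\phi_c(z)e^{-(z+c)^2}\,dz}.
\]
Both functions are positive. We write $\lambda_\pm,\phi_\pm,\nu_\pm$ when $c=a_\pm$.

\begin{thm}[Exponential Lower Bound]\label{thm:main}
For the process (\ref{eq:X}) and every $t>0$,
\begin{equation}\label{eq:main}
\rho_X(t)\ \ge\ \beta k\exp\left[-\beta\int_0^t\lambda(a(u))\,du-J_{\beta t}(y)\right],
\end{equation}
where, with $\gamma=\max(-a_-,0)$,
\begin{align}
J_t(y)&=\frac{y^2}{e^{2t}-1}+\frac{2\gamma y}{e^t+1},\label{eq:J}\\
k&=\lambda_-\left[\int_0^y\frac{\phi_-(x)}{\phi_-(y)}\,\nu_-(x)\,dx+\int_y^\infty\frac{\phi_+(x)}{\phi_+(y)}\,\nu_-(x)\,dx\right]^{-1}.\label{eq:k}
\end{align}
If $a_-=a_+$, the ratio of the two sides of (\ref{eq:main}) tends to $1$ as $t\to\infty$.
\end{thm}

Thus the function $\lambda$ cannot be lowered at any point, and $k$ is best possible when $a_-=a_+$.

\begin{rem}\label{rem:explicit}
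For all real $c$ we have $\lambda(c)\le 1+2c/\sqrt\pi+c^2/2$. In the setting of \cite{Thomas}, where $h=0$ and $\theta>0$ is constant, take $a_\pm=c=\theta\sqrt\beta/\sigma$. Then $k\ge cy$, so for all $t>0$
\[
\rho_X(t)\ge\frac{\beta^2\theta(x_0-\theta)}{\sigma^2}
\exp\left[-\left(1+\frac{2c}{\sqrt\pi}+\frac{c^2}{2}\right)\beta t-\frac{\beta(x_0-\theta)^2}{\sigma^2(e^{2\beta t}-1)}\right].
\]
\end{rem}

The second theorem describes the true tail. Let $Z>0$ be a random variable with density proportional to $\nu_-\phi_+$, and let $\Gamma=\int_0^\infty\nu_-\phi_+\big/\int_0^\infty\nu_+\phi_+$. An overline denotes the mean of a periodic function.

\begin{thm}[Exact Tail]\label{thm:tail}
For the process (\ref{eq:X}) there are a continuous function $r:[0,\infty)\to[\lambda_-,\lambda_+]$ and a positive function $\chi$ on $(0,\infty)$, neither depending on $x_0$, with the following properties.
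\begin{enumerate}
\item[(i)] For all $t>0$, with $\epsilon=1/\sinh\beta t$,
\[
\frac{1}{\E[e^{\epsilon yZ}]}\ \le\
\frac{\rho_X(t)}{\beta\chi(y)\,r(t)\exp\left[-\beta\int_0^tr(u)\,du\right]}\ \le\ e^{\epsilon\E[Z^2]}.
\]
In particular, for fixed $y$ the ratio is $1+O(e^{-\beta t})$ as $t\to\infty$.
\item[(ii)] For all $0\le s<t$,
\[
(t-s)\,\lambda\!\left(\frac1{t-s}\int_s^ta\right)-\frac{2\log\Gamma}{\beta}
\ \le\ \int_s^tr\ \le\ \int_s^t\lambda(a)+\frac{\log\Gamma}{\beta}.
\]
\item[(iii)] If $a$ has period $T$, then so does $r$, and $\Lambda=\overline r=-\lim_{t\to\infty}(\beta t)^{-1}\log\rho_X(t)$ satisfies
\[
\lambda(\overline a)\le\Lambda\le\overline{\lambda(a)}.
\]
If $a(t)=A(t/T)$ for a fixed bounded measurable $A$ of period $1$, then $\Lambda\to\lambda(\overline A)$ as $T\to0$ and $\Lambda\to\overline{\lambda(A)}$ as $T\to\infty$.
\end{enumerate}
\end{thm}

The proofs rest on two classical tools, total positivity \cite{Karlin} and Pr\'ekopa's theorem that marginals of log-concave functions are log-concave \cite{Prekopa}. The central step is Lemma \ref{lem:key}. There we build up the forcing one level at a time, and show that each increment costs no more than the corresponding increment of $\int\lambda(a)$.

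Section \ref{sec:surv} develops the comparison principles and bounds the survival probability. Theorem \ref{thm:main} is proved in Section \ref{sec:lower} and Theorem \ref{thm:tail} in Section \ref{sec:tail}. Section \ref{sec:disc} reviews related work and gives the application to firing phases.

\section{Bounding the survival probability of the forced process}\label{sec:surv}

\subsection{Coordinate transformation}\label{sec:coord}

Measure time in units of $1/\beta$ and put $Y=\sqrt\beta\,(X-\theta)/\sigma$. Keeping the names $t$ and $a$ for the rescaled time and forcing, we have
\begin{equation}\label{eq:Y}
dY=-(Y+a(t))\,dt+dW.
\end{equation}
We use these units until Section \ref{sec:disc}. Extend $a$ to a function $\R\to[a_-,a_+]$, periodically if $a$ is periodic. Let $\tau$ be the hitting time of $0$, and let $\rho(t|s,y)$ be its density given $Y(s)=y>0$. Then $\rho_X(t)=\beta\rho(\beta t|0,y)$.

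The existence of the density is known \cite{DB,Lee}. We recall the standard argument, which also gives continuity. For $s=0$,
\begin{equation}\label{eq:doob}
Y(t)=e^{-t}\big(B(v)-b(v)\big),\qquad v=\frac{e^{2t}-1}{2},\qquad b(v)=-y+\int_0^te^ua(u)\,du,
\end{equation}
where $B$ is a standard Brownian motion, $b$ is Lipschitz and $b(0)<0$. Let $F$ be the distribution function of the passage time of $B$ to $b$, let $n_v$ be the $N(0,v)$ density, and let $\Phi$ be the $N(0,1)$ distribution function. The strong Markov property gives
\begin{equation}\label{eq:fortet}
n_v(x)=\int_0^vn_{v-u}(x-b(u))\,dF(u),\qquad x<b(v).
\end{equation}
Integrating over $x<b(v)$,
\[
\Phi\left(\frac{b(v)}{\sqrt v}\right)=\frac{F(v)}2+\int_0^v\left[\Phi\left(\frac{b(v)-b(u)}{\sqrt{v-u}}\right)-\frac12\right]dF(u).
\]
The bracket vanishes as $v\downarrow u$ and has $v$-derivative $O((v-u)^{-1/2})$. By Fubini's theorem $F$ is absolutely continuous, and $F'(v)\le C+C\int_0^v(v-u)^{-1/2}F'(u)\,du$ a.e.\ on bounded intervals. Iterating once shows that $F'$ is locally bounded, so (\ref{eq:fortet}) extends to $x=b(v)$. The terms containing $b'(v)$ therefore cancel on differentiation, leaving
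\[
F'(v)=-\frac{b(v)}{v}\,n_v(b(v))+\int_0^v\frac{b(v)-b(u)}{v-u}\,n_{v-u}(b(v)-b(u))\,F'(u)\,du
\]
almost everywhere. The right side is continuous.

The process killed at $\tau$ has transition density
\[
p^a_{s,t}(y,z)=q_{s,t}(y,z)\,\Pi_{s,t}(y,z),\qquad y,z>0.
\]
Here $q$ is the Gaussian transition density of (\ref{eq:Y}), and $\Pi$ is the probability that the bridge from $(s,y)$ to $(t,z)$ stays positive. The laws of $Y$ and of its bridges are equivalent to those of Brownian motion and of Brownian bridges. Hence their minima have no atom at $0$, and $p$ is positive and continuous. With all integrals over $(0,\infty)$, write $\ip\mu f=\int\mu f$ and
\[
P^a_{s,t}f(y)=\int p^a_{s,t}(y,z)f(z)\,dz,\qquad \mu P^a_{s,t}(z)=\int\mu(y)p^a_{s,t}(y,z)\,dy.
\]
We drop indices when they are clear, and write $P^c_t$, $p^c_t$ for constant forcing $c$ acting for time $t$.

Driving two solutions of (\ref{eq:Y}) by the same noise gives two facts.
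\begin{enumerate}
\item[(M)] The survival probability $P^a_{s,t}1(y)$ is nondecreasing in $y$ and nonincreasing in $a$.
\item[(C)] If the $a_n$ are uniformly bounded and $\int_s^ua_n\to\int_s^ua$ for each $u\in[s,t]$, then the paths converge uniformly on $[s,t]$, so $P^{a_n}_{s,t}1\to P^a_{s,t}1$ pointwise.
\end{enumerate}

\subsection{Discrete time approximation and the likelihood ratio order}

Unless otherwise stated, functions $f,\mu$ on $(0,\infty)$ are positive and bounded by a polynomial. Write $f\preceq\tilde f$ if $\tilde f/f$ is nondecreasing. This relation is transitive, ignores positive constant factors, and passes to positive pointwise limits. When the integrals are finite,
\begin{equation}\label{eq:BC}
\mu\preceq\tilde\mu,\quad f\preceq\tilde f\quad\Longrightarrow\quad
\ip{\mu}{\tilde f}\ip{\tilde\mu}{f}\le\ip{\mu}{f}\ip{\tilde\mu}{\tilde f}.
\end{equation}
Indeed, the right side minus the left side equals
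\[
\iint_{x<z}[\mu(x)\tilde\mu(z)-\mu(z)\tilde\mu(x)]\,[f(x)\tilde f(z)-f(z)\tilde f(x)]\,dx\,dz.
\]
This is the basic composition formula of \cite{Karlin}. The same identity shows that, for probability densities $\mu\preceq\tilde\mu$ and an integrable nondecreasing $f$ of any sign,
\begin{equation}\label{eq:st}
\ip\mu f\le\ip{\tilde\mu}f.
\end{equation}

\begin{lem}\label{lem:comp}
Let $a\le\tilde a$ on $[s,t]$, and let $P,p$ and $\tilde P,\tilde p$ be the corresponding operators and kernels from time $s$ to time $t$.
\begin{enumerate}
\item[(a)] If $f$ and $\mu$ are log-concave, so are $Pf$ and $\mu P$.
\item[(b)] If $f\preceq\tilde f$, then $Pf\preceq P\tilde f$. If moreover $f$ or $\tilde f$ is log-concave, then $Pf\preceq\tilde P\tilde f$.
\item[(c)] If $\tilde\mu\preceq\mu$, then $\tilde\mu P\preceq\mu P$. If moreover $\mu$ or $\tilde\mu$ is log-concave, then $\tilde\mu\tilde P\preceq\mu P$.
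\item[(d)] $p(\cdot,z)\preceq\tilde p(\cdot,z)$ for each $z>0$.
\item[(e)] For $0<y<y'$ and $0<z<z'$,
\[
1\le\frac{p(y,z)\,p(y',z')}{p(y,z')\,p(y',z)}\le\exp\left[\frac{(y'-y)(z'-z)}{\sinh(t-s)}\right].
\]
\end{enumerate}
\end{lem}

\begin{proof}
Call a kernel $G(y,z)=C\exp[-(z-my+\alpha)^2/2v]$ on $(0,\infty)^2$, with $C,m,v>0$, a \emph{step with offset} $\alpha$. Since $G(y,\cdot)\preceq G(y',\cdot)$ for $y<y'$, (\ref{eq:BC}) shows that $G$ preserves $\preceq$.

If $f$ is log-concave, then $Gf(y)=L(my-\alpha)$, where $L$ is log-concave on $\R$ by Pr\'ekopa's theorem. Let $\tilde G$ differ from $G$ only by having offset $\tilde\alpha\ge\alpha$. Concavity of $\log L$ gives $Gf\preceq\tilde Gf$. It follows that $Gf\preceq\tilde G\tilde f$ whenever $f\preceq\tilde f$ and one of the two is log-concave.

Now kill the process only at the points of a dyadic partition $s=t_0<\dots<t_N=t$. The resulting kernel $p_N=q\Pi_N\le q$ decreases to $p$ under refinement, because the minimum of the bridge has no atom at $0$. By dominated convergence it suffices to prove the lemma for $p_N$.

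The kernel $p_N$ is a composition $G_1\cdots G_N$ of steps. Their offsets are $\int_{t_{j-1}}^{t_j}e^{u-t_j}a(u)\,du$, and their other parameters do not depend on $a$. Iteration gives (b) and the first half of (a). The transpose of a step is a step with offset $-\alpha/m$, which gives (c) and the rest of (a). The function $G_N(\cdot,z)$ is log-concave, and it increases in the order $\preceq$ with $z$ and with the offset. Applying the remaining steps gives (d) and the left inequality in (e).

For the right inequality, write $\Pi_N(\cdot,z)=G_1^z\cdots G^z_{N-1}1$, where
\[
G_j^z(y,x)=q_{t_{j-1},t_j}(y,x)\,q_{t_j,t}(x,z)\big/q_{t_{j-1},t}(y,z)
\]
is the transition density of the bridge. As a function of $x$ it is Gaussian, with variance independent of $(y,z)$ and mean $m_jy+m_j'z+\mathrm{const}$, where $m_j,m'_j>0$. So it is a step whose offset decreases in $z$, and therefore $\Pi_N(\cdot,z')\preceq\Pi_N(\cdot,z)$. The cross ratio of $p_N$ is thus at most that of $q$. Finally, $\partial_y\partial_z\log q=1/\sinh(t-s)$.
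\end{proof}

\subsection{Constant forcing}

Let $\mathcal L_c=\frac12\partial_x^2-(x+c)\partial_x$. We use the following standard facts \cite{APP,Linetsky}. The number $\lambda(c)$ is the lowest eigenvalue of $-\mathcal L_c$ on $L^2((0,\infty),e^{-(x+c)^2}dx)$ with a Dirichlet condition at $0$. Its eigenfunction $\phi_c$ is positive and has a simple zero at $0$. Also $H_\ell'=2\ell H_{\ell-1}$, so the derivatives of $\phi_c$ grow at most polynomially. The Rayleigh formula reads
\begin{equation}\label{eq:ray}
\lambda(c)=\inf\left\{\frac12\int_0^\infty\left[f'^2+((x+c)^2-1)f^2\right]dx:\ f(0)=0,\ \int_0^\infty f^2=1\right\}.
\end{equation}
It shows that $\lambda(c)-c^2/2$ is concave, so $\lambda$ is continuous. It\^o's formula and the symmetry of $e^{-(x+c)^2}p^c_t(x,z)$ in $(x,z)$ give
\begin{equation}\label{eq:eig}
P^c_t\phi_c=e^{-\lambda(c)t}\phi_c,\qquad \nu_cP^c_t=e^{-\lambda(c)t}\nu_c.
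\end{equation}

\begin{lem}\label{lem:eig}
Let $g=\phi_c'/\phi_c$ and $c^+=\max(c,0)$.
\begin{enumerate}
\item[(a)] $g>0$ and $g'<0$. In particular $\phi_c$ and $\nu_c$ are log-concave.
\item[(b)] $(xg)'\le c^+$.
\item[(c)] If $c<d$, then $\phi_c\preceq\phi_d$ and $\nu_d\preceq\nu_c$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $\lambda=\lambda(c)$ and $\psi=\phi_ce^{-(x+c)^2/2}$, so that $\psi'/\psi=g-x-c$.

(a) Integrating the eigenvalue equation gives
\begin{equation}\label{eq:flux}
e^{-(x+c)^2}\phi_c'(x)=2\lambda\int_x^\infty\phi_c(z)e^{-(z+c)^2}dz>0.
\end{equation}
Differentiating the Riccati equation $g'=-g^2+2(x+c)g-2\lambda$ gives $(\psi^2g')'=2g\psi^2>0$. Since $\psi^2g'\to0$ at infinity, $g'<0$.

(b) Let $D=(xg)'$ and $N=\psi^2(D-c^+)$. The function $xg$ is smooth up to $0$, so $N$ vanishes at $0$ as well as at infinity. The two equations for $g$ in (a) yield
\begin{align*}
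N'/\psi^2&=2(2x+c)g-4\lambda-2c^+(g-x-c),\\
(N'/\psi^2)'&=4D-2(c^+-c)g'+2c^+\ \ge\ 4D.
\end{align*}
At a positive maximum of $N$ we would have $N'=0$, $N''\le0$ and $D>0$, contradicting the last line. So $N\le0$.

(c) The Wronskians
\[
w_1=e^{-(x+c)^2}(\phi_c\phi_d'-\phi_c'\phi_d),\qquad w_2=e^{(x+c)^2}(\nu_c'\nu_d-\nu_c\nu_d')
\]
vanish at $0$ and at infinity. From the equation for $\phi_c$ and from $\nu_c''=-2(x+c)\nu_c'-2(1+\lambda(c))\nu_c$,
\begin{align*}
w_1'&=2e^{-(x+c)^2}\phi_c\phi_d\,[(d-c)(\log\phi_d)'-\lambda(d)+\lambda(c)],\\
w_2'&=2e^{(x+c)^2}\nu_c\nu_d\,[(d-c)(\log\nu_d)'+\lambda(d)-\lambda(c)].
\end{align*}
Both brackets are decreasing by (a). So each $w_i$ first increases and then decreases, and is therefore nonnegative.
\end{proof}

The next lemma is the source of the term $J$ in Theorem \ref{thm:main}.

\begin{lem}\label{lem:J}
For all $t,z>0$ we have $\phi_-e^{-J_t}\preceq p^a_{0,t}(\cdot,z)$.
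\end{lem}

\begin{proof}
By Lemma \ref{lem:comp}(d) we may assume $a\equiv c=a_-$. Put $U_t=\phi_ce^{-J_t}$, and write $J_t(x)=\kappa x^2/2+\eta x$ with $\kappa=2/(e^{2t}-1)$ and $\eta=2\gamma/(e^t+1)$. These coefficients satisfy
\[
\dot\kappa+\kappa^2+2\kappa=0,\qquad \dot\eta+(\kappa+1)\eta=\gamma\kappa.
\]
Since $c+\gamma=c^+$, direct differentiation gives $(\mathcal L_c-\partial_t)U_t=V_tU_t$, where
\[
V_t(x)=\kappa\,(c^+x-xg(x))-\eta\,g(x)+\tfrac12(\eta^2-\kappa)-\lambda(c).
\]
By Lemma \ref{lem:eig}(a,b), $V_t$ is nondecreasing in $x$.

For $t$ in a compact subset of $(0,\infty)$, the functions $U_t$, $\partial_xU_t$ and $V_tU_t$ are bounded, and $U_t(0)=0$. Fix $\delta>0$. By It\^o's formula, $u\mapsto P_u^cU_{t+\delta-u}(y)$ is absolutely continuous on $[0,t]$ with derivative $P^c_u(V_{t+\delta-u}U_{t+\delta-u})(y)$. Hence
\[
\log\frac{P^c_tU_\delta(y)}{U_{t+\delta}(y)}=\int_0^t\frac{P^c_u(V_{t+\delta-u}U_{t+\delta-u})(y)}{P^c_uU_{t+\delta-u}(y)}\,du.
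\]
The integrand is the mean of $V_{t+\delta-u}$ under the density proportional to $p^c_u(y,\cdot)U_{t+\delta-u}$. It is nondecreasing in $y$ by Lemma \ref{lem:comp}(e) and (\ref{eq:st}). So $U_{t+\delta}\preceq P^c_tU_\delta$.

Let $y<y'$. For $x\le z$, Lemma \ref{lem:comp}(e) gives $p_t^c(y',x)/p_t^c(y,x)\le p_t^c(y',z)/p_t^c(y,z)$. Splitting the integral $P^c_tU_\delta(y')$ at $z$, we obtain
\[
\frac{U_{t+\delta}(y')}{U_{t+\delta}(y)}\le\frac{P^c_tU_\delta(y')}{P^c_tU_\delta(y)}
\le\frac{p^c_t(y',z)}{p^c_t(y,z)}+\frac{e^{-J_\delta(z)}P^c_t\phi_c(y')}{e^{-J_\delta(z/2)}\int_0^{z/2}p^c_t(y,x)\phi_c(x)\,dx}.
\]
The last term tends to $0$ as $\delta\to0$, which proves the lemma.
\end{proof}

\subsection{Bounds for the survival probability}

Let $\mathcal M$ be the set of probability densities with $\nu_+\preceq\mu\preceq\nu_-$, and $\mathcal F$ the set of functions with $1\preceq f\preceq\phi_+$. By Lemma \ref{lem:eig}, $\nu_c\in\mathcal M$ and $\phi_c\in\mathcal F$ for $c\in[a_-,a_+]$. By Lemma \ref{lem:comp}(b,c), (\ref{eq:eig}) and (M), the operator $P^a_{s,t}$ maps $\mathcal F$ into itself and, after normalization, $\mathcal M$ into itself.

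Let $\mu,\tilde\mu\in\mathcal M$ and $f\in\mathcal F$. From (M) and (\ref{eq:st}),
\begin{equation}\label{eq:haz}
e^{-\lambda_+(t-s)}=\ip{\nu_+}{P^{a_+}_{t-s}1}\le\ip{\mu}{P^a_{s,t}1}\le\ip{\nu_-}{P^{a_-}_{t-s}1}=e^{-\lambda_-(t-s)}.
\end{equation}
From (\ref{eq:st}) and (\ref{eq:BC}),
\begin{equation}\label{eq:Gamma}
\frac{\ip\mu f}{\ip{\tilde\mu}f}\le\frac{\ip{\nu_-}f}{\ip{\nu_+}f}\le\frac{\ip{\nu_-}{\phi_+}}{\ip{\nu_+}{\phi_+}}=\Gamma.
\end{equation}

\begin{lem}\label{lem:key}
For all $s<t$,
\[
\ip{\nu_-}{P^a_{s,t}1}\ge\exp\left[-\int_s^t\lambda(a(u))\,du\right].
\]
\end{lem}

\begin{proof}
By (C) and the continuity of $\lambda$, we may assume that $[s,t]$ is divided into finitely many intervals on which $a$ is constant, with values among $a_-=c_0<c_1<\dots<c_m$. For the constant forcing $c_0$ there is equality.

For $j=1,\dots,m$ in turn, we pass from $\min(a,c_{j-1})$ to $\min(a,c_j)$. We do so by raising the forcing from $c=c_{j-1}$ to $d=c_j$ on the intervals where $a\ge c_j$, one interval at a time, \emph{from left to right}. It suffices to show that raising an interval $I$ of length $\delta$ multiplies the survival probability by at least $e^{-(\lambda(d)-\lambda(c))\delta}$.

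When $I$ is raised, the current forcing is at most $d$ before $I$ and at most $c$ after $I$. Let $\mu$ be $\nu_-$ evolved from time $s$ to the start of $I$. Let $f$ be the probability of surviving from the end of $I$ until $t$, as a function of position. By Lemmas \ref{lem:comp} and \ref{lem:eig} and by (\ref{eq:eig}), $f$ is log-concave and
\[
\nu_d\preceq\mu,\qquad P^c_\delta f\preceq P^d_\delta f,\qquad \nu_dP^d_\delta\preceq\nu_dP^c_\delta,\qquad f\preceq\phi_c.
\]
Apply (\ref{eq:BC}) to the first two relations and then to the last two. The factor in question is
\[
\frac{\ip{\mu}{P^d_\delta f}}{\ip{\mu}{P^c_\delta f}}
\ \ge\ \frac{\ip{\nu_d}{P^d_\delta f}}{\ip{\nu_d}{P^c_\delta f}}
\ \ge\ \frac{\ip{\nu_dP^d_\delta}{\phi_c}}{\ip{\nu_d}{P^c_\delta\phi_c}}
\ =\ \frac{e^{-\lambda(d)\delta}}{e^{-\lambda(c)\delta}}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:mean}
If $c$ is the mean of $a$ over $[s,t]$, then
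\[
\ip{\nu_c}{P^a_{s,t}\phi_c}\le e^{-\lambda(c)(t-s)}\ip{\nu_c}{\phi_c}.
\]
\end{lem}

\begin{proof}
Take $s=0$ and put $R(\alpha)=\ip{\nu_c}{P_{0,t}^{c+\alpha(a-c)}\phi_c}$ for $0\le\alpha\le1$. The discrete time approximation of $R(\alpha)$ is the integral over $(0,\infty)^{N+1}$ of
\[
\nu_c(x_0)\,G_1(x_0,x_1)\cdots G_N(x_{N-1},x_N)\,\phi_c(x_N).
\]
The offsets are affine in $\alpha$, so this integrand is log-concave in $(\alpha,x_0,\dots,x_N)$. By Pr\'ekopa's theorem and passage to the limit, $\log R$ is concave. It therefore suffices to show that $R'(0)=0$.

Let $Y$ have forcing $c$ and initial density $\nu_c$, and write $\lambda=\lambda(c)$. Girsanov's theorem gives
\[
R'(0)=-\E\left[\phi_c(Y(t))1_{\{\tau>t\}}\int_0^t(a-c)\,dW\right].
\]
Differentiation under the expectation is allowed because the stochastic integral is Gaussian and the other factor is square integrable. By It\^o's formula,
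\[
e^{\lambda t}\phi_c(Y(t))1_{\{\tau>t\}}=\phi_c(Y(0))+\int_0^te^{\lambda u}\phi_c'(Y(u))1_{\{\tau>u\}}\,dW(u).
\]
The It\^o isometry and (\ref{eq:eig}) now give $R'(0)=-e^{-\lambda t}\ip{\nu_c}{\phi_c'}\int_0^t(a-c)\,du=0$.
\end{proof}

\section{Exponential lower bound for $\rho_X$}\label{sec:lower}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $t,\delta>0$ and let
\[
f_\delta=1-P_{t,t+\delta}1,\qquad w(x)=P_{0,t}f_\delta(x)=\Pr(t<\tau\le t+\delta\mid Y(0)=x).
\]
The function $f_\delta$ is positive and nonincreasing, and $\nu_-P_{0,t}\preceq\nu_-$. So (\ref{eq:st}), Lemma \ref{lem:key} and (\ref{eq:haz}) give
\begin{equation}\label{eq:one}
\ip{\nu_-}{w}\ge\ip{\nu_-}{P_{0,t}1}\ip{\nu_-}{f_\delta}\ge\exp\left[-\int_0^t\lambda(a)\right](1-e^{-\lambda_-\delta}).
\end{equation}

We next pass from the initial density $\nu_-$ to the initial point $y$. Integrating Lemma \ref{lem:J} against $f_\delta(z)\,dz$ gives $\phi_-e^{-J_t}\preceq w$. Since $f_\delta\preceq\phi_+$, Lemma \ref{lem:comp}(b) and (\ref{eq:eig}) give $w\preceq\phi_+$. As $J_t\ge0$, it follows that
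\[
\frac{w(x)}{w(y)}\le e^{J_t(y)}\frac{\phi_-(x)}{\phi_-(y)}\quad(x\le y),\qquad
\frac{w(x)}{w(y)}\le e^{J_t(y)}\frac{\phi_+(x)}{\phi_+(y)}\quad(x\ge y).
\]
Integration against $\nu_-$ yields $\ip{\nu_-}w\le w(y)e^{J_t(y)}\lambda_-/k$. Combine this with (\ref{eq:one}), divide by $\delta$, and let $\delta\to0$. Since $\rho$ is continuous,
\[
\rho(t|0,y)\ge k\exp\left[-\int_0^t\lambda(a)-J_t(y)\right].
\]
In the original units this is (\ref{eq:main}).

If $a_\pm=c$, then $k=\lambda(c)\phi_c(y)/\ip{\nu_c}{\phi_c}$. The last assertion of the theorem then follows from Theorem \ref{thm:tail}(i), whose proof below does not use (\ref{eq:main}) and gives $r\equiv\lambda(c)$ and $\chi=\phi_c/\ip{\nu_c}{\phi_c}$ in this case.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:explicit}]
The bound for $\lambda(c)$ is (\ref{eq:ray}) with $f$ proportional to $xe^{-x^2/2}$.

Now let $a_\pm=c>0$, $\lambda=\lambda(c)$ and $\psi=\phi_ce^{-(x+c)^2/2}$. Multiplying $\psi''=((x+c)^2-1-2\lambda)\psi$ by $2\psi'$ and integrating gives $\psi'(0)^2=2\int(x+c)\psi^2$. Together with (\ref{eq:flux}) at $x=0$, this yields
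\[
k=\frac{\psi'(0)^2}{2\int\psi^2}\cdot\frac{\phi_c(y)}{\phi_c'(0)}\ge c\,\frac{\phi_c(y)}{\phi_c'(0)}.
\]
By (\ref{eq:ray}), $\lambda\ge\lambda(0)=1$. Hence $(e^{-(x+c)^2}\phi_c'')'=-2(\lambda-1)e^{-(x+c)^2}\phi_c'\le0$. Since $e^{-(x+c)^2}\phi_c''$ vanishes at infinity, $\phi_c$ is convex. Thus $\phi_c(y)\ge y\phi_c'(0)$ and $k\ge cy$.
\end{proof}

\section{Exact tail of $\rho_X$}\label{sec:tail}

The function $r$ will be the hazard rate of a process that has survived since time $-\infty$.

\begin{lem}\label{lem:bundle}
There are $\mu_t\in\mathcal M$ and $\chi_t\in\mathcal F$ for $t\in\R$, and a measurable $r:\R\to[\lambda_-,\lambda_+]$, such that with $S(s,t)=\exp[-\int_s^tr]$,
\[
\mu_sP_{s,t}=S(s,t)\mu_t,\qquad P_{s,t}\chi_t=S(s,t)\chi_s,\qquad\ip{\mu_t}{\chi_t}=1.
\]
If $a$ has period $T$, so do $\mu_t$, $\chi_t$ and $r$.
\end{lem}

\begin{proof}
If $f_1\preceq f\preceq f_2$, then $f(x)/f(1)$ lies between $f_1(x)/f_1(1)$ and $f_2(x)/f_2(1)$. For members of $\mathcal M$ and $\mathcal F$ this gives positivity and domination in the limits below.

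Let $\mu_{u,t}\in\mathcal M$ be the normalization of $\nu_-P_{u,t}$. For $u'<u$ we have $\nu_-P_{u',u}\preceq\nu_-$, and hence $\mu_{u',t}\preceq\mu_{u,t}$. So $\mu_{u,t}(x)/\mu_{u,t}(1)$ is monotone in $u$ for each $x$. Consequently $\mu_{u,t}$ converges as $u\to-\infty$, pointwise and in $L^1$, to some $\mu_t\in\mathcal M$.

Since $\mu_{u,s}P_{s,t}$ is proportional to $\mu_{u,t}$, in the limit $\mu_sP_{s,t}=S(s,t)\mu_t$ with $S(s,t)=\ip{\mu_s}{P_{s,t}1}$. The function $S$ is multiplicative over adjacent intervals. By (\ref{eq:haz}) it has the stated form.

Likewise $P_{s,u'}\phi_+\preceq P_{s,u}\phi_+$ for $u'>u$, so $P_{s,u}\phi_+/P_{s,u}\phi_+(1)$ converges as $u\to\infty$ to a member of $\mathcal F$. Let $\chi_s$ be the multiple of this limit with $\ip{\mu_s}{\chi_s}=1$. Then $P_{s,t}\chi_t$ is proportional to $\chi_s$, and pairing with $\mu_s$ identifies the factor as $S(s,t)$. The construction commutes with time shifts, which gives periodicity.
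\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tail}]
(i) Fix $s<t$ and write $p=p_{s,t}$, $S=S(s,t)$ and $\epsilon=1/\sinh(t-s)$. Lemma \ref{lem:comp}(e) implies that for all positive $x,y,z,w$,
\[
e^{-\epsilon(yw+xz)}\le\frac{p(y,z)\,p(x,w)}{p(y,w)\,p(x,z)}\le e^{\epsilon(yz+xw)}.
\]
Let $(\xi,\zeta)$ have joint density $\mu_s(x)p(x,w)\chi_t(w)/S$. Its marginals are $\mu_s\chi_s$ and $\mu_t\chi_t$. Both are $\preceq\nu_-\phi_+$, so $\xi$ and $\zeta$ are stochastically smaller than $Z$.

Rearrange each inequality so that $p(y,w)p(x,z)$ stands alone, and integrate against $\mu_s(x)\chi_t(w)\,dx\,dw$. This gives
\[
p(y,z)\,e^{-\epsilon yz}\,\E[e^{-\epsilon\xi\zeta}]\ \le\ S\chi_s(y)\mu_t(z)\ \le\ p(y,z)\,\E[e^{\epsilon(y\zeta+z\xi)}].
\]
The Jensen and Cauchy-Schwarz inequalities give $\E[e^{-\epsilon\xi\zeta}]\ge e^{-\epsilon\E[Z^2]}$. Therefore
\begin{equation}\label{eq:kernel}
\frac1{\E[e^{\epsilon(y\zeta+z\xi)}]}\le\frac{p(y,z)}{S\chi_s(y)\mu_t(z)}\le e^{\epsilon(yz+\E[Z^2])}.
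\end{equation}
All expectations here are finite because $Z$ has a Gaussian tail.

Let $t$ be a Lebesgue point of $r$, let $f_\delta=1-P_{t,t+\delta}1$, and fix $z_0>0$. By (\ref{eq:doob}) and the reflection principle, $\sup_{z\ge z_0}f_\delta(z)=f_\delta(z_0)=o(\delta)$. Hence
\[
\rho(t|s,y)=\lim_{\delta\to0}\frac1\delta\int_0^{z_0}p(y,z)f_\delta(z)\,dz,\qquad
r(t)=\lim_{\delta\to0}\frac1\delta\int_0^{z_0}\mu_t(z)f_\delta(z)\,dz.
\]
Insert (\ref{eq:kernel}) and let $z_0\to0$ to obtain
\begin{equation}\label{eq:ratio}
\frac1{\E[e^{\epsilon yZ}]}\le\frac{\rho(t|s,y)}{\chi_s(y)\,r(t)\,S(s,t)}\le e^{\epsilon\E[Z^2]}.
\end{equation}
As $s\to-\infty$, this shows that the continuous functions $t\mapsto\rho(t|s,1)/(\chi_s(1)S(s,t))$ converge to $r$ in $L^\infty$ on bounded intervals. So $r$ has a continuous version, and for that version (\ref{eq:ratio}) holds at every $t>s$. Take $s=0$ and $\chi=\chi_0$.

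(ii) By (\ref{eq:Gamma}) and Lemma \ref{lem:key},
\[
S(s,t)\ge\Gamma^{-1}\ip{\nu_-}{P_{s,t}1}\ge\Gamma^{-1}\exp\left[-\int_s^t\lambda(a)\right].
\]
Let $c$ be the mean of $a$ over $[s,t]$, and let $\hat\mu\in\mathcal M$ be the normalization of $\nu_cP_{s,t}$. By Lemma \ref{lem:mean} and two uses of (\ref{eq:Gamma}),
\[
S(s,t)\le\Gamma\ip{\nu_c}{P_{s,t}1}=\Gamma\,\frac{\ip{\nu_c}{P_{s,t}\phi_c}}{\ip{\hat\mu}{\phi_c}}\le\Gamma^2e^{-\lambda(c)(t-s)}.
\]

(iii) Periodicity comes from Lemma \ref{lem:bundle}, and the limit formula for $\Lambda$ from (i). To bound $\Lambda$, apply (ii) on $[0,nT]$, divide by $nT$, and let $n\to\infty$.

Now let $a(t)=A(t/T)$, with $a_\pm$, and hence $\Gamma$, independent of $T$. Let $A_j$ be the mean of $A$ over $[(j-1)/n,j/n]$. Applying (ii) to $n$ equal parts of a period gives
\[
\Lambda\ge\frac1n\sum_{j=1}^n\lambda(A_j)-\frac{2n\log\Gamma}{T}.
\]
Let $T\to\infty$ and then $n\to\infty$. The step functions with values $A_j$ converge to $A$ in $L^1$, so $\liminf_{T\to\infty}\Lambda\ge\overline{\lambda(A)}$. This proves the slow limit.

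For the fast limit put $c=\overline A$ and fix $t>0$. By (\ref{eq:Gamma}) and the periodicity of $r$,
\[
\left|\log\ip{\nu_c}{P^a_{0,t}1}+\Lambda t\right|\le\log\Gamma+\lambda_+T.
\]
As $T\to0$, (C) gives $\ip{\nu_c}{P^a_{0,t}1}\to e^{-\lambda(c)t}$. Thus $\limsup_{T\to0}|\Lambda-\lambda(c)|\le(\log\Gamma)/t$, and $t$ is arbitrary.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Relation to earlier results on FPT densities}

For constant coefficients the equivalence $\rho_X(t)\sim\beta ke^{-\beta\lambda t}$ is not new: it is the first term of the eigenfunction expansion \cite{APP,Linetsky,RS}. Later terms of that expansion may have either sign, so truncation does not give a lower bound. What Theorem \ref{thm:main} adds in this case is an inequality at all times with the exact constant and rate. Martin, Kearney and Craster \cite{MKC} give a formula that joins the short and long time regimes, as an approximation rather than a bound.

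Downes and Borovkov \cite{DB} bound FPT densities of diffusions through Lipschitz boundaries. Their lower bound (Theorem 3.8 there) involves the supremum of $m'+m^2$ over the continuation region, where $m$ is the drift. This supremum is infinite for the OU process.

The closest work in spirit on moving boundaries is that of Roberts \cite{Roberts}, who approximated hitting time distributions for approximately square root Brownian boundaries, and of Roberts and Shortland \cite{RobShort}, who bounded hazard rates. The idea of controlling a hitting time by comparing conditioned laws comes from these papers. Approximations by time dependent escape rates are also common in the physics literature; see \cite{GMW,STH}. To our knowledge it had not been shown that the frozen rates give a rigorous lower bound for bounded forcing of any amplitude and speed.

Exponential loss of memory for time dependent killed evolutions is known for parabolic equations on bounded domains \cite{HPS} and for Markov processes under Doeblin type conditions \cite{CV}. The use of cross ratios for this purpose goes back to Birkhoff \cite{Birkhoff}. Theorem \ref{thm:tail}(i) is a result of this kind on a half line, for the boundary flux, with explicit constants.

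Fast and slow limits of principal eigenvalues have been studied when the time dependence is in a zeroth order term \cite{LLW,LLPZ}. In that setting the mean of the frozen eigenvalues is a \emph{lower} bound for the periodic eigenvalue, so the order is opposite to that in Theorem \ref{thm:tail}(iii). Our order resembles Rolski's bounds for queues with fluctuating arrival rates \cite{Rolski}, and the layering in Lemma \ref{lem:key} is related to the rearrangement argument used there.

\subsection{Application to neural synchronization}

Return to the original units. Let $h$ and $\theta$ have period $T$, and reset $X$ to $x_0>\max\theta$ whenever it meets the threshold. The passage times are almost surely finite, by comparison with the constant forcing $a_-$. Taken modulo $T$ they form a Markov chain on $\R/T\mathbb Z$. Let $K(\omega,\omega')$ be its transition density from phase $\omega'$ to phase $\omega$, and let $\mathbf K$ be the corresponding operator on densities.

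As recorded in \cite[Section 4.2]{Thomas}, Tateno \textit{et al.}\ \cite{TDSR} conjectured that $\mathbf K$ has a unique invariant density which attracts every initial density. Thomas observed that a lower bound for the forced problem would settle this. Theorem \ref{thm:main} supplies such a bound, and with it a rate.

As the starting phase varies, the initial distance $y$ ranges over a compact subset of $(0,\infty)$. Let $y^*$ be its largest value, let $k_*>0$ be the least value of (\ref{eq:k}), and put
\[
\delta_*=\beta Tk_*\sum_{n=1}^\infty\exp\left[-(n+1)\beta T\,\overline{\lambda(a)}-J_{n\beta T}(y^*)\right].
\]

\begin{cor}
Suppose that $h$ is bounded and measurable, $\theta$ is Lipschitz, both have period $T$, and $x_0>\max\theta$. Then $K\ge\delta_*/T>0$ everywhere. The operator $\mathbf K$ has a unique invariant density $f_*$, and every probability density $f$ satisfies
\[
\|\mathbf K^nf-f_*\|_{L^1}\le2(1-\delta_*)^n.
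\]
\end{cor}

\begin{proof}
The value $K(\omega,\omega')$ is a sum of values of the FPT density for starting phase $\omega'$, with one elapsed time in each interval $[nT,(n+1)T)$. For $n\ge1$, the integral of the positive function $\lambda(a)$ over that elapsed time is at most $(n+1)T\,\overline{\lambda(a)}$, and the term $J$ is at most $J_{n\beta T}(y^*)$. Theorem \ref{thm:main} therefore gives $K\ge\delta_*/T$.

The kernel $K-\delta_*/T$ is nonnegative and has mass $1-\delta_*$ in $\omega$. So $\mathbf K$ contracts the $L^1$ distance between probability densities by the factor $1-\delta_*$, and the contraction mapping theorem completes the proof.
\end{proof}

\end{document}
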